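\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\kk}{\mathbf k}
\newcommand{\Poi}{\mathrm{Poisson}}

\title{A Short Proof that $p$-Exponential Kernels are LSHable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A kernel is \emph{LSHable} when it equals the collision probability of a random hash function. Gorodissky and Wagner recently proved that $\exp(-\norm{x-y}_p/\sigma)$ is LSHable on $[-1,1]^d$ for $1<p\le2$, with expected sampling and evaluation time $O(d^2/\sigma)$. Their proof restricts a Poisson hyperplane process to the cube, treats $p=2$ separately, and designs a rejection sampler for $p<2$. We give a short proof of the full theorem without these three steps. The main observation is that the random angle they obtain by rejection has a closed form: it is the minimum of two independent, suitably scaled arccosines.
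\end{abstract}

\section{Introduction}

Several fast algorithms for high-dimensional kernel density estimation work by hashing the data so that the kernel appears as a collision probability \cite{CS17,BIW19}. They call for the following object.

\begin{definition}[kernel LSH \cite{Cha02,GW26}]\label{def:lsh}
A \emph{locality sensitive hashing (LSH) scheme} for $\kk:\mathcal X\times\mathcal X\to[0,1]$ is a random function $h$ on $\mathcal X$ with
\[
\Pr[h(x)=h(y)]=\kk(x,y)\qquad\text{for all }x,y\in\mathcal X,
\]
together with algorithms that draw a finite description of $h$ and compute $h(x)$ from that description. A kernel that has such a scheme is \emph{LSHable}.
\end{definition}

The $p$-exponential kernel with bandwidth $\sigma$ is $\exp(-\norm{x-y}_p/\sigma)$. Schemes for $p=1$ were given by Rahimi and Recht \cite{RR07} and by Backurs, Indyk and Wagner \cite{BIW19}. For bounded regions, Gorodissky and Wagner \cite{GW26} settled the range $1<p\le2$ with a scheme that they call the mosaic LSH.

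\paragraph{Our results.}
We give a simpler proof of their main theorem.

\begin{theorem}[{\cite[Theorem 1.2]{GW26}}]\label{thm:main}
For every $p\in(1,2]$ and $\sigma>0$, the kernel $\exp(-\norm{x-y}_p/\sigma)$ on $[-1,1]^d$ has an LSH scheme. Drawing the hash function and evaluating it at a point both take expected time $O(d^2/\sigma)$.
\end{theorem}

The implied constant does not depend on $p$. Our hash function has the same distribution as the mosaic LSH, but it is easier to generate and to analyze. The proof consists of three short calculations. Beyond standard random number generation, it quotes only the Chambers--Mallows--Stuck formula for stable variables, which \cite{GW26} also uses. Table~\ref{tbl:compare} compares the two proofs.

\begin{table}[t]
\centering
\caption{The steps in the two proofs of Theorem~\ref{thm:main}.}\label{tbl:compare}
\smallskip
\small
\begin{tabular}{lp{6.3cm}p{4cm}}
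\toprule
Step & Gorodissky and Wagner \cite{GW26} & This work\\
\midrule
Collision probability & Poisson hyperplane process, its restriction to the cube, and the marginals of the restriction (Sections 2.1--2.3) & Generating function of a Poisson variable (Lemma~\ref{lem:hash})\\[3pt]
Random angle & Rejection sampling, with a proposal density and a trigonometric envelope bound (Lemma 2.8, Appendix A) & Closed form (Lemma~\ref{lem:angle})\\[3pt]
Normal vector & Separate constructions for $p=2$ and $p<2$ (Section 2.4) & One likelihood ratio for all $p$ (Lemma~\ref{lem:vector})\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Background and Related Work}

\textbf{Kernel LSH.}
Concatenating a random number of independent hashes applies a probability generating function to the collision probability. Chierichetti and Kumar \cite{CK15} studied this operation in general. The scheme of \cite{BIW19} for $p=1$ is an instance of it: it concatenates a Poisson number of bits, each comparing a random coordinate with a uniform threshold. Lemma~\ref{lem:hash} is the same argument with a linear functional in place of the coordinate.

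\medskip\noindent
\textbf{The mosaic LSH.}
The only earlier proof of Theorem~\ref{thm:main} that we know is in \cite{GW26}, and we keep two of its ideas. The first is to take a vector of independent $p$-stable variables and bias one random coordinate by its magnitude. The second is to apply this bias inside the Chambers--Mallows--Stuck formula, where it yields a gamma variable and a non-uniform angle. Lemma~\ref{lem:vector} combines these ideas in one calculation. Our new ingredient is the closed form for the angle.

\medskip\noindent
\textbf{Biased sampling.}
Biasing a random coordinate and then normalizing in $\ell_1$ is also a known way to simulate max-stable vectors, due to Dieker and Mikosch \cite{DM15} and Dombry, Engelke and Oesting \cite{DEO16}. Devroye \cite{Dev09} used a decomposition into a gamma variable and an angle to sample polynomially tilted one-sided stable laws.

\subsection{Our Techniques}

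A uniform threshold in $[-1,1]$ separates two numbers in that interval with probability equal to half their distance. It therefore suffices to find a random vector $V\in\R^d$ such that
\begin{equation}\label{eq:goal}
\norm{V}_1=1\qquad\text{and}\qquad \E|V^Tu|=\frac{\norm{u}_p}{d}\quad\text{for all }u\in\R^d .
\end{equation}
A vector $X$ of independent $p$-stable variables has the second property up to a constant. Dividing by $\norm{X}_1$ gives the first, and reweighting the law of $X$ by $\norm{X}_1$ restores the second. The difficulty is to carry out the reweighting, which comes down to drawing a single angle from a complicated trigonometric density.

We observe that the probability that this angle exceeds $\theta$ is
\[
(\cos\theta)^{1-1/p}\cdot\bigl(\cos((p-1)\theta)\bigr)^{1/p},
\]
and that each of the two factors is itself a tail probability with an explicit inverse. So the angle is the minimum of two independent variables, each an elementary function of one uniform. This product already occurs in \cite[Appendix A]{GW26}, as an antiderivative used to normalize the target of the rejection sampler, and our first variable is the proposal used there, up to sign. Reading the product as the tail of a minimum makes the rejection sampler and its analysis unnecessary.

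\section{A Direct LSH Construction for $p$-Exponential Kernels}

\subsection{Preliminaries}

\textbf{Model of computation.}
As in \cite{GW26}, we work with real numbers and charge unit time for an arithmetic operation, an elementary function or a uniform sample. An additive $O(1)$ is implicit in all time bounds. We use three standard generators \cite{Dev86,MT00}, all of which \cite{GW26} uses too. An $\mathrm{Exp}(1)$ sample takes time $O(1)$, a $\Poi(\lambda)$ sample takes expected time $O(1+\lambda)$, and a $\mathrm{Gamma}(s)$ sample takes expected time $O(1)$ uniformly in $s\ge1$. Here $\mathrm{Gamma}(s)$ has density $w^{s-1}e^{-w}/\Gamma(s)$ on $(0,\infty)$.

\medskip\noindent
\textbf{$p$-Stable distributions.}
Fix $p\in(1,2]$, write $a=1-1/p$ and $b=p-1$, and define the positive function
\[
F(\theta)=\frac{\sin p\theta}{(\cos\theta)^{1/p}\,(\cos b\theta)^{a}},\qquad 0<\theta<\frac\pi2 .
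\]

\begin{fact}[Chambers, Mallows and Stuck \cite{CMS76}; see also \cite{Wer96}]\label{fact:cms}
Let $S$ be uniform on $\{-1,1\}$, let $\Theta$ be uniform on $(0,\pi/2)$, and let $W\sim\mathrm{Exp}(1)$, all independent. Then $S\,F(\Theta)\,W^a$ has characteristic function $e^{-|t|^p}$.
\end{fact}

The usual statement has no sign and takes the angle uniform on $(-\pi/2,\pi/2)$. The two forms agree because the expression for $F$ is odd.

Let $X\in\R^d$ have independent coordinates with this law. Multiplying characteristic functions shows that $X^Tu$ has the law of $\norm{u}_pX_1$, so
\begin{equation}\label{eq:stable}
\E|X^Tu|=\norm{u}_p\,\E|X_1|\qquad\text{for all }u\in\R^d .
\end{equation}

\subsection{LSH via Random Thresholds}

\begin{lemma}\label{lem:hash}
Suppose that $V$ satisfies \eqref{eq:goal}. Let $N\sim\Poi(2d/\sigma)$, let $V_1,V_2,\dots$ be copies of $V$, and let $T_1,T_2,\dots$ be uniform on $[-1,1]$, all independent. Define
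\[
h(x)=\bigl(\mathbf 1\{V_j^Tx\ge T_j\}\bigr)_{j=1}^N .
\]
Then $\Pr[h(x)=h(y)]=\exp(-\norm{x-y}_p/\sigma)$ for all $x,y\in[-1,1]^d$.
\end{lemma}

\begin{proof}
Since $\norm{V_j}_1=1$, both $V_j^Tx$ and $V_j^Ty$ lie in $[-1,1]$. The threshold $T_j$ therefore separates them with probability
\[
\delta=\tfrac12\,\E|V^T(x-y)|=\frac{\norm{x-y}_p}{2d},
\]
independently for each $j$. Hence $\Pr[h(x)=h(y)]=\E[(1-\delta)^N]=e^{-2d\delta/\sigma}=e^{-\norm{x-y}_p/\sigma}$.
\end{proof}

\subsection{Sampling the Normal Vector}

We now construct $V$, starting with the closed form for the angle.

\begin{lemma}\label{lem:angle}
If $U_1,U_2$ are independent and uniform on $(0,1)$, then
\begin{equation}\label{eq:angle}
\Phi=\min\Bigl\{\arccos\bigl(U_1^{1/a}\bigr),\ \tfrac1b\arccos\bigl(U_2^{\,p}\bigr)\Bigr\}
\end{equation}
has density $aF$ on $(0,\pi/2)$.
\end{lemma}

\begin{proof}
Both terms are positive and the first is less than $\pi/2$, so $\Phi\in(0,\pi/2)$. If $\theta$ is in this interval, then so is $b\theta$, and
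\[
G(\theta):=\Pr[\Phi>\theta]=\Pr\bigl[U_1<(\cos\theta)^a,\ U_2<(\cos b\theta)^{1/p}\bigr]=(\cos\theta)^a(\cos b\theta)^{1/p}.
\]
Using $b/p=a$, then $1+b=p$, and then $a+1/p=1$, we find that the density of $\Phi$ is
\[
-G'(\theta)=a\,G(\theta)\,(\tan\theta+\tan b\theta)=a\,G(\theta)\,\frac{\sin p\theta}{\cos\theta\,\cos b\theta}=aF(\theta).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:vector}
The following procedure, in which all draws are independent, returns a vector that satisfies \eqref{eq:goal}.
\begin{enumerate}
\item For $k=1,\dots,d$, draw a triple $(S_k,\Theta_k,W_k)$ as in Fact~\ref{fact:cms}.
\item Pick a uniform index $I\in\{1,\dots,d\}$. Replace $\Theta_I$ by a sample of \eqref{eq:angle}, and replace $W_I$ by a $\mathrm{Gamma}(1+a)$ sample.
\item Set $Z_k=S_kF(\Theta_k)W_k^a$ for every $k$, and return $V=Z/\norm{Z}_1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coordinates of $Z$ are nonzero, so $V$ is well defined and $\norm{V}_1=1$. If step 2 were omitted, $Z$ would have the law of $X$. Given $I=i$, step 2 multiplies the joint density of the $d$ triples by
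\[
\frac{aF(\theta_i)}{2/\pi}\cdot\frac{w_i^ae^{-w_i}/\Gamma(1+a)}{e^{-w_i}}=c\,F(\theta_i)\,w_i^a=c\,|z_i|,
\]
where we used Lemma~\ref{lem:angle}, and $c>0$ depends only on $p$. Averaging over $i$ shows that for every measurable $f\ge0$,
\begin{equation}\label{eq:tilt}
\E f(Z)=\frac cd\,\E\bigl[\norm{X}_1\,f(X)\bigr].
\end{equation}
Taking $f=1$ gives $c\,\E|X_1|=1$. Taking $f(z)=|z^Tu|/\norm{z}_1$ and applying \eqref{eq:stable} then gives
\[
\E|V^Tu|=\frac cd\,\E|X^Tu|=\frac{\norm{u}_p}{d}.\qedhere
\]
\end{proof}

\subsection{The Final LSH Scheme}

The complete scheme is the same for every $p\in(1,2]$:
\begin{enumerate}
\item Draw $N\sim\Poi(2d/\sigma)$.
\item For each $j\le N$, draw $V_j$ by the procedure of Lemma~\ref{lem:vector}, and draw $T_j$ uniformly from $[-1,1]$.
\item Store the $N$ pairs $(V_j,T_j)$. The hash of $x$ is the bit string $(\mathbf 1\{V_j^Tx\ge T_j\})_{j\le N}$.
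\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:hash} and~\ref{lem:vector} give the required collision probability. The description of $h$ consists of $N(d+1)$ real numbers. Each pair $(V_j,T_j)$ costs $O(d)$ unit-time operations and one gamma sample, and each bit of $h(x)$ costs one inner product in $\R^d$. Since $\E N=2d/\sigma$, sampling and evaluation both take expected time $O(d^2/\sigma)$.
\end{proof}

\section{Concluding Remarks and Open Questions}

By \eqref{eq:tilt}, the vector $Z$ has the $\ell_1$-biased $p$-stable law of \cite{GW26}. The scheme above thus generates exactly the mosaic LSH, and the applications to private and relative-error density estimation in that paper hold for it unchanged.

The closed form also shows how the scheme relates to the case $p=1$. Fix $d$ and let $p\downarrow1$. Then \eqref{eq:angle} gives $\Phi\to\pi/2$ and $F(\Phi)\to\infty$, while $W_I^a\to1$ in probability and the other coordinates of $Z$ tend to Cauchy variables. Hence $V$ converges in distribution to a uniformly random signed coordinate vector. That vector satisfies \eqref{eq:goal} for $p=1$, and with it Lemma~\ref{lem:hash} gives the scheme of \cite{BIW19}, up to rescaling.

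Our proof does not address the two questions raised in \cite{GW26}: whether the quadratic dependence on $d$ can be lowered, and whether an efficient exact scheme exists on all of $\R^d$.

\section*{AI Use Statement}
This paper, including its proofs, was written by an AI model (Claude).

\end{document}
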